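# On the Non-Expansivity of Operators Built from Permutants: A Short Proof *via* Restriction to the Diagonal

Claude

*Autonomous unpublished manuscript*

Conti, Frosini and Quercioli proved that a permutant and a polynomial in the elementary symmetric functions define a Group Equivariant Non-Expansive Operator (GENEO), after division by an explicit constant. In this paper we give a short proof of their theorem, with the same constant and no auxiliary lemma. On the diagonal of $\mathbb R^n$, a product of elementary symmetric functions becomes a product of monomials in one variable, and the required estimate reduces to the Leibniz rule. The proof needs no compactness assumption. It also yields a smaller constant, which is the best possible for polynomials with non-negative coefficients when the constant signals are admissible.

**Keywords:** GENEO, permutant, symmetric function, Lipschitz constant, majorant

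## 1. INTRODUCTION

Group equivariant non-expansive operators transform data while respecting a prescribed group of symmetries and never increasing distances. They arose in Topological Data Analysis (Frosini and Jabłoński, 2016) and were later proposed as components of neural networks (Bergomi et al., 2019). One way to produce them is to choose a *permutant*, that is, a finite set of permutations of the signal domain that is stable under conjugation by the group. Averaging over a permutant gives a linear GENEO (Camporesi et al., 2018). This linear construction has since been generalized and turned into representation theorems (Bocchi et al., 2020; Ahmad et al., 2022; Conti et al., 2026).

Conti et al. (2022) obtained non-linear operators by replacing the average with a polynomial in the elementary symmetric functions. Their main result, Theorem 5.1, states that the resulting operator becomes a GENEO after division by an explicit constant $C$. The substance of its proof is a Lipschitz estimate for products of powers of elementary symmetric functions. That estimate is established separately, as Lemma 1.5 of an appendix in their Supplementary Material. (We have not had access to that supplement, and describe the lemma from its use in the main text.) We know of no other proof of the theorem.

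Our contribution is to replace the appeal to that appendix with the single chain of inequalities (4.2). Instead of estimating differences of products at two arbitrary points, we note that the gradient of a polynomial with non-negative coefficients is largest, on the cube $[-M,M]^n$, at the vertex $(M,\dots,M)$. Only a derivative in one variable is then left to compute. This also explains the form of $C$: its factors are the number of terms in the Leibniz rule, a bound for the differentiated factor, and a bound for the remaining ones.

Bounding a polynomial through the positivity of its coefficients is the classical idea behind Cauchy's method of majorants. The verification of equivariance and the pointwise passage from functions to operators are those of Conti et al. (2022, Proposition 3.3 and Corollary 3.4). We include both steps, so that the proof relies on nothing beyond elementary calculus.

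Section 2 fixes the notation. Section 3 gives a direct proof of the approximation result that motivates the theorem, and is not used afterwards. Section 4 contains the theorem and its entire proof. Section 5 derives the smaller constant.

## 2. MATHEMATICAL SETTING

Let $X$ be a non-empty set, and let $\mathbb R^X_b$ be the space of bounded functions $X\to\mathbb R$. We write $\|\cdot\|_\infty$ both for the sup-norm on this space and for the max-norm on $\mathbb R^n$. Fix a non-empty set $\Phi\subseteq\mathbb R_b^X$ of **admissible signals** such that
$$M:=\sup_{\varphi\in\Phi}\|\varphi\|_\infty<\infty .$$
Let $\mathrm{Aut}_\Phi(X)$ be the group of bijections $g$ of $X$ such that $\varphi\circ g$ and $\varphi\circ g^{-1}$ lie in $\Phi$ whenever $\varphi$ does. Fix a subgroup $G$ of $\mathrm{Aut}_\Phi(X)$.

**Remark 2.1.** Conti et al. (2022) take $\Phi$ and $X$ to be compact. In that case $M$ is automatically finite, and it is the number they denote by $M_{\mathrm{Im}(\Phi)^n}$.

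### 2.1. Equivariant and Non-Expansive Operators

**Definition 2.2.** A map $F\colon\Phi\to\mathbb R^X_b$ is a **GENEO** with respect to $\mathrm{id}_G$ if, for all $\varphi,\psi\in\Phi$ and $g\in G$,
$$F(\varphi\circ g)=F(\varphi)\circ g\qquad\text{and}\qquad\|F(\varphi)-F(\psi)\|_\infty\le\|\varphi-\psi\|_\infty .$$

### 2.2. Permutants and Symmetric Functions

**Definition 2.3** (Camporesi et al., 2018)**.** A **permutant** for $G$ is a finite set $H\subseteq\mathrm{Aut}_\Phi(X)$ such that $gHg^{-1}=H$ for all $g\in G$.

From now on, $H=\{h_1,\dots,h_n\}$ is a permutant with $n\ge1$ elements. For a continuous function $\mathcal S\colon\mathbb R^n\to\mathbb R$ we set
$$\mathcal S_H(\varphi)(x):=\mathcal S\big(\varphi(h_1(x)),\dots,\varphi(h_n(x))\big)\qquad(\varphi\in\Phi,\ x\in X).$$
The argument of $\mathcal S$ lies in the cube $Q:=[-M,M]^n$, on which $\mathcal S$ is bounded. Hence $\mathcal S_H$ maps $\Phi$ into $\mathbb R^X_b$.

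**Definition 2.4.** A subset of $\mathbb R^n$, or a function on such a subset, is **symmetric** if it is invariant under all permutations of the coordinates. The **elementary symmetric functions** are
$$\sigma_i(a_1,\dots,a_n):=\sum_{1\le j_1<\dots<j_i\le n}a_{j_1}\cdots a_{j_i}\qquad(1\le i\le n).$$
For an $n$-tuple $k=(k_1,\dots,k_n)$ of non-negative integers we write $\sigma^k:=\sigma_1^{k_1}\cdots\sigma_n^{k_n}$. A **polynomial in the elementary symmetric functions** is a finite sum $\tilde S=\sum_k c_k\sigma^k$ with real coefficients $c_k$.

## 3. APPROXIMATING SYMMETRIC FUNCTIONS ON SORTED TUPLES

Polynomials in the elementary symmetric functions matter here because they approximate every continuous symmetric function. Conti et al. (2022, section 4) show this by approximating with an arbitrary polynomial, symmetrizing it, and applying the Fundamental Theorem on Symmetric Polynomials. The last two steps can be dropped by working with sorted tuples.

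We claim no novelty for this device. Sorted tuples are used in a similar way by Zaheer et al. (2017), and deducing approximation from the separation of orbits is standard (see Blum-Smith et al., 2024, Remark 4.3). We use the Stone–Weierstrass Theorem in the following form: an algebra of continuous real functions on a compact metric space that contains the constants and separates points is uniformly dense among all continuous real functions (Rudin, 1976, Theorem 7.32).

**Proposition 3.1.** *Let $\mathcal S$ be a continuous symmetric function on a compact symmetric set $K\subseteq\mathbb R^n$, and let $\varepsilon>0$. Then some polynomial $\tilde S$ in the elementary symmetric functions satisfies $|\mathcal S-\tilde S|\le\varepsilon$ on $K$.*

*Proof:* The identity $\prod_j(t+a_j)=t^n+\sum_i\sigma_i(a)t^{n-i}$ shows that the numbers $\sigma_i(a)$ determine $a$ up to the order of its coordinates. Thus $\sigma_1,\dots,\sigma_n$ separate the points of the compact set $\{a\in K: a_1\le\dots\le a_n\}$. The Stone–Weierstrass Theorem provides $\tilde S$ with $|\mathcal S-\tilde S|\le\varepsilon$ on that set. Since $\mathcal S-\tilde S$ is symmetric, the bound holds on all of $K$. $\square$

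If $\mathcal S$ is continuous and symmetric on $\mathbb R^n$, the choice $K=Q$ gives $\|\mathcal S_H(\varphi)-\tilde S_H(\varphi)\|_\infty\le\varepsilon$ for all $\varphi\in\Phi$.

## 4. BUILDING GENEOS BY DIFFERENTIATING ALONG THE DIAGONAL

Let $\tilde S=\sum_kc_k\sigma^k$. The constants (5.2)–(5.4) of Conti et al. (2022), with their dependence on $k$ made explicit, are
$$M_1(k):=\max_{1\le i\le n}\left\{ik_i\binom ni^{k_i}M^{ik_i-1}\right\},\qquad M_2(k):=\max_{1\le i\le n}\left\{\binom ni^{k_i}M^{ik_i}\right\}^{n-1},$$
$$C:=n\sum_k|c_k|\,M_1(k)\,M_2(k).\tag{4.1}$$
To cover the case $M=0$, we read $0^0$ as $1$, and $mM^{m-1}$ as $0$ when $m=0$. The operator under study is $\hat S_H:=\frac1C\tilde S_H$, whose definition presupposes $C\neq0$.

**Theorem 4.1** (Conti et al., 2022, Theorem 5.1)**.** *The operator $\hat S_H\colon\Phi\to\mathbb R^X_b$ is a GENEO with respect to $\mathrm{id}_G$.*

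*Proof:* Let $g\in G$. Since $gH=Hg$, the list $(g\circ h_j)_j$ is a rearrangement of the list $(h_j\circ g)_j$. As $\tilde S$ is symmetric, it follows that $\tilde S_H(\varphi\circ g)=\tilde S_H(\varphi)\circ g$ for all $\varphi\in\Phi$. This proves equivariance.

For non-expansivity, fix $k$ and put
$$u_i(t):=\sigma_i(t,\dots,t)^{k_i}=\binom ni^{k_i}t^{ik_i}.$$
Then $M_1(k)=\max_iu_i'(M)$ and $M_2(k)=\max_iu_i(M)^{n-1}$. For every $\xi\in Q$ we have
$$\sum_{j=1}^n\big|\partial_j\sigma^k(\xi)\big|\le\sum_{j=1}^n\partial_j\sigma^k(M,\dots,M)=\sum_{i=1}^nu_i'(M)\prod_{l\ne i}u_l(M)\le n\,M_1(k)\,M_2(k).\tag{4.2}$$
The first inequality holds because each polynomial $\partial_j\sigma^k$ has non-negative coefficients. The equality is obtained by differentiating $\sigma^k(t,\dots,t)=u_1(t)\cdots u_n(t)$ at $t=M$. Multiplying (4.2) by $|c_k|$ and summing over $k$ gives $\sum_j|\partial_j\tilde S|\le C$ on $Q$.

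Now let $\varphi,\psi\in\Phi$ and $x\in X$. The points $\alpha:=(\varphi(h_j(x)))_j$ and $\beta:=(\psi(h_j(x)))_j$ lie in the convex set $Q$. By the mean value theorem, there is $\xi\in Q$ such that
$$\big|\tilde S_H(\varphi)(x)-\tilde S_H(\psi)(x)\big|=\Big|\sum_{j=1}^n\partial_j\tilde S(\xi)\,(\alpha_j-\beta_j)\Big|\le C\,\|\varphi-\psi\|_\infty .$$
Taking the supremum over $x$ and dividing by $C$ completes the proof. $\square$

**Remark 4.2.** If $C=0$, the same proof shows that $\tilde S_H$ is equivariant and constant, so it is a GENEO without normalization.

## 5. THE SAME COMPUTATION LOWERS THE NORMALIZING CONSTANT

Dividing by an unnecessarily large constant makes signals harder to tell apart (Conti et al., 2022, Remark 5.5). The last inequality in (4.2) serves only to reach the constant $C$, and omitting it gives a better one. Set
$$d_k:=\sum_{i=1}^nik_i,\qquad N_k:=\prod_{i=1}^n\binom ni^{k_i},\qquad L:=\sum_{k\ne0}|c_k|\,N_k\,d_k\,M^{d_k-1}.$$

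**Corollary 5.1.** *We have $L\le C$, and $\frac1D\tilde S_H$ is a GENEO with respect to $\mathrm{id}_G$ for every positive $D\ge L$. If all $c_k$ are non-negative, $M>0$, and $\Phi$ contains the constant functions with values in $[0,M]$, then the condition $D\ge L$ is also necessary.*

*Proof:* Since $\sigma^k(t,\dots,t)=N_kt^{d_k}$, the two middle members of (4.2) equal $N_kd_kM^{d_k-1}$. Hence $\sum_j|\partial_j\tilde S|\le L\le C$ on $Q$, and the proof of Theorem 4.1 applies with $D$ in place of $C$.

Under the additional hypotheses, the polynomial $s(t):=\tilde S(t,\dots,t)$ satisfies $s'(M)=L$. If $D>0$ and $\frac1D\tilde S_H$ is non-expansive, comparing the constant signals $M$ and $t\in[0,M)$ gives $|s(M)-s(t)|\le D(M-t)$. Dividing by $M-t$ and letting $t\to M$ yields $L\le D$. $\square$

**Example 5.2.** In the three examples of Conti et al. (2022, section 5) we have $M=1$, and all constants in $[0,1]$ are admissible signals. The two normalizations compare as follows.

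| Their example | $n$ | $\tilde S$ | $C$ | $L$ |
|---|---|---|---|---|
| 5.2 | 2 | $-\sigma_1+\sigma_2^2-3\sigma_1\sigma_2$ | 40 | 24 |
| 5.3 | 4 | $\sigma_1+\sigma_4$ | 1040 | 8 |
| 5.4 | 3 | $\sigma_2\sigma_3$ | 162 | 15 |

By Corollary 5.1, the values 8 and 15 cannot be lowered.

**Example 5.3.** For $\tilde S=\sigma_1$ and $M=1$ we get $C=n^{n+1}$ and $L=n$. Division by $L$ thus recovers exactly the averaging operator of Camporesi et al. (2018).

**Remark 5.4.** Conti et al. (2022, Remark 5.5) call $C$ optimal on the basis of an example with $n=1$. This is consistent with Corollary 5.1, because $L=C$ whenever $n=1$.

## 6. CONCLUSIONS

The theorem of Conti, Frosini and Quercioli follows, with its original constant and for every bounded set of signals, from the mean value theorem and one differentiation along the diagonal. Under the additional hypotheses of Corollary 5.1, the same differentiation gives the exact Lipschitz constant of $\tilde S_H$. When the coefficients $c_k$ have mixed signs, cancellations can make that constant smaller than $L$, and we do not determine it here.
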